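# How Many Sections Determine a Bivariate Convex Function?

Claude

*Autonomous unpublished manuscript*

Let $f$ be a lower semicontinuous convex function on $\mathbb R^N\times\mathbb R^M$, $N,M\ge1$, such that the epigraphs of the sections $f(\cdot,y)$, $|y|\le1$, meet a fixed ball of radius $\rho\ge 1$. We ask how many sections, chosen according to $f$, determine $f$ among lower semicontinuous convex functions to within $\epsilon$ in the $\rho$-epi-distance. Up to constants depending on $N,M,\rho$, the worst-case number is $\epsilon^{-(N+2M)/4}$ if $N<2M$, $(\epsilon\log(1/\epsilon))^{-M}$ if $N=2M$, and $\epsilon^{-M}$ if $N>2M$. The determination is stable, and the sections can be selected adaptively. We deduce sharp orders for graph-convex mappings, for convex hulls of parallel sections of a compact convex set, for level sets, and for the discretization of a parameter in convex minimization.

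*Keywords:* Convex functions, epi-distance, parallel sections, graph-convex mappings, near-critical values, parametric optimization

*Mathematics Subject Classification:* 49J53, 52A27, 52A41, 41A25, 90C31

## Introduction

Let $f,f_1,f_2,\dots$ be lower semicontinuous convex functions on $\mathbb R^N\times\mathbb R^M$, and suppose that $f(\cdot,y)$ is proper for all $y$ in some ball. By a theorem of Bagh [3], epi-convergence of $f_n(\cdot,y)$ to $f(\cdot,y)$ for a dense set of $y$ forces epi-convergence of $f_n$ to $f$. The same paper draws consequences for graph-convex mappings, level sets and parametric minimization. Like the other comparisons of pointwise and epigraphical convergence in [4, 7, 15], these results are qualitative.

In practice only finitely many sections can be examined. How many are needed to guarantee a joint error of at most $\epsilon$?

Two bounds suggest themselves. A grid in the variable $y$ uses about $\epsilon^{-M}$ sections. Alternatively, a truncated epigraph can be approximated by a polytope with about $\epsilon^{-(N+M)/2}$ vertices, by the theorem of Dudley and Bronshtein–Ivanov [8, 9], and one can take a section through each vertex. We know of no better bound in the literature. Related reconstruction problems use scalar data, such as function values [6] or support and brightness functions [11].

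We prove that, under a normalized form of Bagh's assumption, the exact worst-case order is

$$
\nu(\epsilon)=\begin{cases}\epsilon^{-(N+2M)/4}, & 1\le N<2M,\\[2pt] \big(\epsilon\log(e/\epsilon)\big)^{-M}, & N=2M,\\[2pt] \epsilon^{-M}, & N>2M.\end{cases}
$$

Each dimension of the sections thus adds $1/4$ to the exponent until $N=2M$. At that dimension exactly one logarithm per parameter is saved, and beyond it the grid is optimal. For example, a convex body in the unit ball of $\mathbb R^3$ lies within $O(n^{-4/3})$ of the convex hull of $n$ suitable horizontal sections. For hyperplane sections the rate is $1/(n\log n)$ in $\mathbb R^4$ and $1/n$ in higher dimensions. None of these rates can be improved.

The threshold comes from Sard's theorem. After a partial Moreau regularization of the support function, the parameters that must be sampled become near-critical values of $C^{1,1}$ maps from $\mathbb R^N$ to $\mathbb R^M$. For such maps, $N=2M$ is the borderline case in which the critical values of rank zero still form a null set [5], although entropy bounds of Yomdin's type [18] give no decay. We prove the logarithmic estimate that this case requires.

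Section 1 contains the main theorem and its proof. Sections 2–4 give applications.

## 1. The main result

Throughout, $N,M\ge1$, functions take values in $\overline{\mathbb R}=\mathbb R\cup\{+\infty\}$, and lsc means lower semicontinuous. The closed Euclidean unit ball of any space is denoted by $\mathbb B$. For a set $A$, we write $|A|$ for its Lebesgue measure, $\#A$ for its cardinality, $A^\circ$ for its polar and $A^{(s)}=\{w:\operatorname{dist}(w,A)\le s\}$. A convex body is a compact convex set with nonempty interior.

We use the truncated distance of Attouch and Wets [2, 13],

$$
d_\rho(A,A')=\inf\{\eta\ge0:\ A\cap\rho\mathbb B\subset A'+\eta\mathbb B,\ \ A'\cap\rho\mathbb B\subset A+\eta\mathbb B\},
$$

and put $d_\rho(f,g)=d_\rho(\operatorname{epi}f,\operatorname{epi}g)$. For lsc functions, $f_n$ epi-converges to $f$ if and only if $d_\rho(f_n,f)\to0$ for all $\rho$ [13, Theorem 4.10].

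**Theorem 1.1.** *Let $\rho\ge1$. There are constants $c,C,\epsilon_0>0$, depending only on $N,M,\rho$, with the following properties.*

*(a) Let $f:\mathbb R^N\times\mathbb R^M\to\overline{\mathbb R}$ be convex and lsc, and assume*

$$
\operatorname{epi}f(\cdot,y)\cap\rho\mathbb B\ne\emptyset\quad\text{whenever }|y|\le1. \tag{Q}
$$

*For $0<\epsilon\le1$ there is a set $D\subset\mathbb R^M$ with $\#D\le C\nu(\epsilon)$ such that, for every convex lsc $g$,*

$$
\max_{y\in D}\,d_{\rho+2}\big(f(\cdot,y),g(\cdot,y)\big)\le c\epsilon\quad\Longrightarrow\quad d_\rho(f,g)\le\epsilon .
$$

*(b) The set $D$ can be built in at most $C\log(e/\epsilon)$ rounds, where the points of each round depend on $f$ only through its sections at the points of earlier rounds.*

*(c) For $0<\epsilon\le\epsilon_0$ there is a $1$-Lipschitz convex $f$ satisfying (Q) with the following property. Whenever $\#D\le c\nu(\epsilon)$, some $1$-Lipschitz convex $g$ equals $f$ on $\mathbb R^N\times D$ and has $d_\rho(f,g)>\epsilon$.*

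To prove (a), we find few sections that meet the shrunken Macbeath regions of a convex body at all points of depth at least $\epsilon$. A region with a large projection on $\mathbb R^M$ is likely to be met by random sections. The main task is to show that there are few essentially different small projections.

The use of Macbeath regions for covering goes back to [10], and a count of such regions by volume, through polarity, appears in [1]. Random choice followed by correction is Rogers' device [14], used for polytopes in [12]. Regularization in one variable only is the idea of [3]. Part (c) uses a Cantor set in the spirit of Whitney [17].

**Remark 1.2.** Suppose $f(\cdot,y)$ is proper for all $y$ near some point, as in [3]. After a translation and a dilation of $y$, condition (Q) holds for all large $\rho$. To see this, take convex combinations over the vertices of a simplex.

**Remark 1.3.** Part (b) counts sections, not arithmetic operations. A set $D$ fixed in advance for all $f$ needs at least a constant multiple of $\epsilon^{-M}$ points. Indeed, with fewer points some $y'\in\frac12\mathbb B$ has distance at least $4\epsilon$ from $D$. Then $f=\frac12|y-y'|$ and $g=\max\{f,2\epsilon\}$ have the same sections over $D$.

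From now on, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $N,M$ and on whichever of $R,\theta,\rho$ are present. We write $a\asymp b$ for $cb\le a\le Cb$. We use the following classical facts (see [16] for the first three).

- *John's theorem.* A convex body in $\mathbb R^n$ contains an ellipsoid $E$ and is contained in $n*E$, where $\lambda*E$ is the dilate of $E$ by $\lambda$ about its center.
- *Minkowski's inclusion.* If a convex body $P\subset\mathbb R^n$ has centroid $\xi$, then $P-P\subset(n+1)(P-\xi)$.
- *Cancellation.* If $A+X\subset F+X$, where $X$ is nonempty and bounded and $F$ is closed and convex, then $A\subset F$.
- *Sobolev's inequality.* For $N\ge2$ and compactly supported Lipschitz $\zeta$ on $\mathbb R^N$, $\|\zeta\|_{N/(N-1)}\le C\|\nabla\zeta\|_1$.

The first lemma is the estimate for near-critical values.

**Lemma 1.4.** *Let $\phi:\mathbb R^N\to\mathbb R^M$ have a $1$-Lipschitz derivative, and let $Z$ be a nonempty bounded set on which $\|\phi'\|\le1$. Let $m(Z)$ be the number of half-open unit lattice cubes that meet $\phi(Z)$. If $l\ge1$ is an integer, and either $l=1$ or $N=2M$, then*

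$$
m(Z)\le C\,l^{-N}\,\big|Z^{(2^l)}\big| .
$$

**Proof.** For nonempty $A\subset Z$, put $\delta_A=1+\operatorname{dist}(\cdot,A)$. Then $\|\phi'\|\le\delta_A$ everywhere. For $j\ge1$ define

$$
I_j(A)=\int(1-2^{-j}\delta_A)_+\,dw,\qquad F_j=\inf_{\emptyset\ne A\subset Z}\frac{I_j(A)}{m(A)} .
$$

Since $I_l(Z)\le|Z^{(2^l)}|$, it suffices to show that $F_l\ge cl^N$. The sequence $F_j$ is nondecreasing, and

$$
I_{j+2}(A)-I_{j+1}(A)\ge2^{-j-2}\int_{\{\delta_A\le2^{j+1}\}}\delta_A . \tag{1}
$$

For each unit cube meeting $\phi(A)$, choose a point $a\in A$ that is mapped into it. On $a+\frac12\mathbb B$ we have $\delta_A\le3/2$ and $|\phi-\phi(a)|\le3/4$. These balls therefore overlap at most $3^M$ times, and the integrand of $I_1(A)$ is at least $1/4$ on them. Hence $F_1\ge c$.

Now let $N=2M$ and $j\ge1$. Partition $\mathbb R^M$ into half-open lattice cubes $Q$ of side $4^j$, and put $A_Q=A\cap\phi^{-1}(Q)$. Then

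$$
m(A)=\sum_Qm(A_Q),\qquad m(A_Q)\le4^{jM}=2^{jN}.
$$

For $A_Q\ne\emptyset$, consider

$$
\zeta=\min\big\{1,\ (2-2^{-j}\delta_A)_+,\ (2-4^{-j}\operatorname{dist}(\phi,Q))_+\big\}.
$$

If $\delta_{A_Q}(w)<2^j$, then $\delta_A(w)<2^j$ and $\operatorname{dist}(\phi(w),Q)\le4^j$, so $\zeta(w)=1$. Thus

$$
|\{\zeta=1\}|\ge I_j(A_Q)\ge F_j\,m(A_Q).
$$

The second entry in the definition of $\zeta$ is less than $1$ only where $\delta_A>2^j$. Consequently $|\nabla\zeta|\le4^{-j}\delta_A$ almost everywhere. Moreover, $\zeta$ vanishes outside

$$
O_Q=\{\delta_A<2^{j+1},\ \operatorname{dist}(\phi,Q)<2\cdot4^j\}.
$$

Sobolev's inequality gives

$$
\big(F_j\,m(A_Q)\big)^{1-1/N}\le C4^{-j}\int_{O_Q}\delta_A .
$$

Multiply by $m(A_Q)^{1/N}\le2^j$ and sum over $Q$. The sets $O_Q$ overlap at most $5^M$ times, so (1) yields

$$
F_j^{1-1/N}m(A)\le C\big(I_{j+2}(A)-I_{j+1}(A)\big).
$$

As $A$ is arbitrary, $F_{j+2}\ge F_j+cF_j^{1-1/N}$. Because $F_j\ge F_1\ge c$, this implies $F_{j+2}^{1/N}\ge F_j^{1/N}+c$. Hence $F_l\ge cl^N$. $\square$

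**Lemma 1.5.** *There is a family $\mathcal E$ of ellipsoids in $\mathbb R^M$ such that, for every convex body $W\subset\mathbb R^M$:*

*(i) some $E\in\mathcal E$ satisfies $E\subset W$ and $W-W\subset4M(E-E)$; in particular $|E|\asymp|W|\asymp|W-W|$;*

*(ii) for $\kappa>0$, the number of $E\in\mathcal E$ with $E\subset W$ and $|E|\ge\kappa|W|$ is bounded in terms of $M$ and $\kappa$.*

**Proof.** Call two ellipsoids $E,E'$ close if $E\subset2*E'$ and $E'\subset2*E$. Let $\mathcal E$ be a maximal family in which no two distinct members are close. If $E_0$ is the John ellipsoid of $W$, a member of $\mathcal E$ close to $\frac12*E_0$ satisfies (i).

Closeness is affinely invariant, so for (ii) we may assume $\mathbb B\subset W\subset M\mathbb B$. All semiaxes of the ellipsoids in question are then at least $\delta=\kappa M^{1-M}$. Two of them are close if their Hausdorff distance is at most $\delta$. The claim follows because the compact subsets of $M\mathbb B$ form a totally bounded space. $\square$

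The next two lemmas share a setting. Let $N\le2M$, $R,\Lambda\ge1$, $r\ge2$ and $0<\theta\le1$, and put $\Omega=\Lambda\mathbb B\subset\mathbb R^M$. Let $\Psi(w,q)$ be a finite convex function on $\mathbb R^N\times\mathbb R^M$. We assume that $\Psi$ is $R$-Lipschitz in $q$, and that each $\Psi(\cdot,q)$ has a $1$-Lipschitz gradient.

A *contact* $\gamma$ consists of an affine function $\ell_\gamma\le\Psi$ and a point $(w_\gamma,q_\gamma)\in r\mathbb B\times\Omega$ at which $G_\gamma=\Psi-\ell_\gamma$ is at most $1$. For integers $j\ge0$ put

$$
W_j(\gamma)=\{q\in\Omega:\ G_\gamma(w_\gamma,q)\le2\cdot4^j\}.
$$

With $y_\gamma=\nabla_q\ell_\gamma$, the *target* of $\gamma$ is

$$
Y_\gamma=y_\gamma+\theta\big(W_0(\gamma)-W_0(\gamma)\big)^\circ .
$$

We have $|y_\gamma|\le R$, so $G_\gamma$ is $2R$-Lipschitz in $q$. Hence $W_0(\gamma)$ contains a ball of radius $1/(4R)$, and $Y_\gamma\subset3R\mathbb B$. Since $G_\gamma(\cdot,q)$ is nonnegative and has a $1$-Lipschitz gradient,

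$$
|\nabla_wG_\gamma|\le\sqrt{2G_\gamma},\quad\text{and}\quad\sqrt{2G_\gamma}\ \text{ is $1$-Lipschitz in }w. \tag{2}
$$

**Lemma 1.6.** *Let $V>0$, and let $0\le i\le j$ be integers with $2^j\le r$. Assume that $i=j=0$ or $N=2M$. Let $\Gamma$ be the set of contacts with $V\le|W_i(\gamma)|\le|W_j(\gamma)|\le2V$. Then there are at most*

$$
\frac{C\Lambda^Mr^N}{V\,(j-i+1)^N}
$$

*parallelepipeds, each of volume at least $c/V$, such that every target $Y_\gamma$, $\gamma\in\Gamma$, contains one of them.*

**Proof.** For $\gamma\in\Gamma$, choose $E_\gamma\subset W_i(\gamma)$ by Lemma 1.5(i). Then $|E_\gamma|\asymp V$. For each ellipsoid $E$ so chosen, put

$$
Z_E=\{w_\gamma:\ \gamma\in\Gamma,\ E_\gamma=E\},\qquad \widehat Z_E=Z_E^{(2^{j+1})}\subset3r\mathbb B .
$$

*Step 1: one ellipsoid.* Write $E=b+T\mathbb B$ with $T$ invertible, and define $\phi:\mathbb R^N\to\mathbb R^M$ by

$$
\phi_k(w)=\Psi(w,b+Te_k)-\Psi(w,b),\qquad k=1,\dots,M.
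$$

Its derivative is $2\sqrt M$-Lipschitz. If $E_\gamma=E$, then

$$
\phi_k(w)-(T^\top y_\gamma)_k=G_\gamma(w,b+Te_k)-G_\gamma(w,b).
$$

Since $E\subset W_i(\gamma)$, this identity and (2) give

$$
|\phi(w_\gamma)-T^\top y_\gamma|\le2\sqrt M\,4^i,\qquad\|\phi'(w_\gamma)\|\le4\sqrt M\,2^i .
$$

Apply Lemma 1.4 to the map $w\mapsto\phi(2^iw)/(4\sqrt M\,4^i)$ and the set $2^{-i}Z_E$, with $l=j-i+1$. It shows that the points $T^\top y_\gamma$ with $E_\gamma=E$ are covered by at most $Cl^{-N}2^{-iN}|\widehat Z_E|$ cubes of side $C4^i$. In both of our cases $4^{iM}=2^{iN}$. These points therefore lie in at most

$$
C\,l^{-N}\,|\widehat Z_E| \tag{3}
$$

cubes of diameter $\theta/(8M)$.

The preimages of these cubes under $T^\top$ are parallelepipeds of volume at least $c/V$. If $y$ and $y_\gamma$ belong to the same one, then $|T^\top(y-y_\gamma)|\le\theta/(8M)$. Since $W_0(\gamma)-W_0(\gamma)\subset8M\,T\mathbb B$, it follows that $y\in Y_\gamma$.

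*Step 2: summation over $E$.* We claim that the sets $\widehat Z_E\times(\frac12*E)$ overlap at most $C$ times. Fix a point $(w,q)$ in the set belonging to $E$, and fix $\gamma\in\Gamma$ with $E_\gamma=E$ and $|w-w_\gamma|\le2^{j+2}$. Suppose that $(w,q)$ also lies in the set belonging to $E'=b'+T'\mathbb B$, and choose $\gamma'$ likewise.

For $e\in\frac12T'\mathbb B$ we have $q\pm e\in E'\subset W_j(\gamma')$. As $|w_\gamma-w_{\gamma'}|\le2^{j+3}$, (2) gives

$$
G_{\gamma'}(w_\gamma,q\pm e)\le50\cdot4^j.
$$

The nonnegative functions $G_\gamma$ and $G_{\gamma'}$ differ by an affine function, so they have the same second differences. Hence

$$
G_\gamma(w_\gamma,q+e)\le2G_\gamma(w_\gamma,q)+G_{\gamma'}(w_\gamma,q+e)+G_{\gamma'}(w_\gamma,q-e)\le104\cdot4^j .
$$

By convexity, $q_\gamma+(q+e-q_\gamma)/104\in W_j(\gamma)$. Subtracting the points obtained from $e$ and $-e$ gives $T'\mathbb B\subset104\,(W_j(\gamma)-W_j(\gamma))$. Therefore

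$$
E'\subset q+\tfrac32T'\mathbb B\subset q+156\,\big(W_j(\gamma)-W_j(\gamma)\big).
$$

The last body does not depend on $E'$ and has volume at most $CV$. Lemma 1.5(ii) proves the claim.

All the product sets lie in $3r\mathbb B\times\Omega$. Thus $V\sum_E|\widehat Z_E|\le Cr^N\Lambda^M$, and summing (3) over $E$ finishes the proof. $\square$

**Lemma 1.7.** *In the same setting, there is a set $D\subset\mathbb R^M$ that meets every target and satisfies*

$$
\#D\le\begin{cases}C\Lambda^{M/2}r^{N/2},&N<2M,\\ C\Lambda^{M/2}r^{N/2}(\log r)^{-M},&N=2M.\end{cases}
$$

**Proof.** Put $J=1$ if $N<2M$, and $J=1+\lfloor\log_2r\rfloor$ if $N=2M$. In both cases $J\le r$. Let

$$
n=\big\lceil\Lambda^{M/2}(r/J)^{N/2}\big\rceil,\qquad l_k=\Big\lceil\frac J{8(1+k^2)}\Big\rceil\quad(k\in\mathbb Z).
$$

For a contact $\gamma$, the integer $\lfloor\log_2(|W_j(\gamma)|/n)\rfloor$ is nondecreasing in $j\in\{0,\dots,J-1\}$. Since $\sum_{k\in\mathbb Z}(1+k^2)^{-1}<4$, it takes some value $k$ on at least $J/(4(1+k^2))$ consecutive indices. There are at least $2l_k-1$ such indices, so they include a block $\{i,\dots,i+l_k-1\}$ with $i$ divisible by $l_k$.

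For each $k$, the set $\{0,\dots,J-1\}$ contains at most $8(1+k^2)$ blocks of this form. Apply Lemma 1.6 to each of them, with $V=2^kn$. We obtain families $\mathcal B_k$ of parallelepipeds with

$$
\#\mathcal B_k\le C(1+k^2)^{N+1}2^{-k}n,\qquad|B|\ge c\,2^{-k}/n\quad(B\in\mathcal B_k),
$$

such that every target contains a member of some $\mathcal B_k$. Discard the members that lie in no target. The remaining ones lie in $3R\mathbb B$.

Choose $n$ independent uniform points in $3R\mathbb B$. A member of $\mathcal B_k$ is missed with probability at most $\exp(-c2^{-k})$. The expected total number of missed parallelepipeds is therefore at most

$$
Cn\sum_{k\in\mathbb Z}(1+k^2)^{N+1}2^{-k}\exp(-c2^{-k})\le Cn .
$$

Fix an outcome with at most $Cn$ misses, and add one point from each missed parallelepiped. $\square$

We now work in $\mathbb R^d=\mathbb R^{N+1}\times\mathbb R^M$, with the projection $\pi(x,y)=y$. For an epigraph, the value of the function is counted among the first $N+1$ coordinates.

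**Lemma 1.8.** *Let $R\ge1$ and $\theta,\epsilon\in(0,1]$, and let $L\subset R\mathbb B$ be a convex body in $\mathbb R^d$. There is a set $D\subset\mathbb R^M$ with $\#D\le C\nu(\epsilon)$ such that, whenever $z+\epsilon\mathbb B\subset L$, some $h\in\mathbb R^d$ satisfies*

$$
z\pm h\in L,\qquad\pi(z+\theta h)\in D .
$$

*The set $D$ may be taken inside any prescribed dense subset of $\mathbb R^M$.*

**Proof.** For such a point $z=(x,y)$, let $A=(L-z)\cap(z-L)$, so that $z+A$ is the Macbeath region of $z$. We need $D$ to meet $y+\theta\,\pi A$.

Since $\pi A\supset\epsilon\mathbb B$, a grid with $C\epsilon^{-M}$ points suffices. This settles the case $N>2M$. The same inclusion gives the last assertion: solve the problem for $\theta/2$, and move each point by at most $\theta\epsilon/2$. Assume from now on that $N\le2M$.

Let $\sigma$ be the support function of $L$, and put $H_z(\xi)=\sigma(\xi)-\langle\xi,z\rangle$. This function is sublinear and $2R$-Lipschitz, and $H_z(\xi)\ge\epsilon|\xi|$. Let

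$$
P=\{H_z\le1\}=(L-z)^\circ,\qquad U=(\pi A)^\circ .
$$

Then $\{0\}\times U\subset A^\circ=\operatorname{conv}(P\cup-P)\subset P-P$. If $(\bar p,\bar q)$ is the centroid of $P$, Minkowski's inclusion and homogeneity show that, for $\frac12\le\lambda\le1$,

$$
H_z(\lambda\bar p,\cdot)\le\lambda\quad\text{on}\quad\lambda\bar q+\frac U{2d+2}.
$$

Put $t_0=1/(4Rd)$. If $\|\bar p\|_\infty\ge t_0$, choose $\lambda$ so that $p=\lambda\bar p$ has $\|p\|_\infty=2^kt_0$ for an integer $k\ge0$. Otherwise take $\lambda=\frac12$ and replace $\bar p/2$ by $p=t_0e_{N+1}$. This changes $H_z$ by at most $2Rdt_0=\frac12$. In both cases, with $q_z=\lambda\bar q$, we have

$$
\|p\|_\infty=t=2^kt_0\le1/\epsilon,\qquad H_z(p,\cdot)\le1\ \text{ on }\ q_z+\frac U{2d+2}. \tag{4}
$$

In particular, the last set lies in $\epsilon^{-1}\mathbb B$.

Sort the points $z$ according to $t$ and to a facet of $[-t,t]^{N+1}$ containing $p$. All $2(N+1)$ facets are treated alike, so suppose that $p=(\sqrt t\,v_z,t)$ with $|v_z|\le\sqrt{Nt}$. Define the partial Moreau envelope

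$$
\Psi(w,q)=\min_{v\in\mathbb R^N}\Big\{\sigma(\sqrt t\,v,t,q)+\tfrac12|v-w|^2\Big\}.
$$

It is convex and $R$-Lipschitz in $q$, and its gradient in $w$ is $1$-Lipschitz in $w$. It is the same function for all $z$ in the class under consideration.

Write $x=(x',x_{N+1})$ and $a=\sqrt t\,x'$, and put

$$
\ell_z(w,q)=\langle a,w\rangle-\tfrac12|a|^2+tx_{N+1}+\langle y,q\rangle .
$$

Completing the square gives

$$
(\Psi-\ell_z)(w,q)=\min_v\Big\{H_z(\sqrt t\,v,t,q)+\tfrac12|v+a-w|^2\Big\}\ge0 .
$$

Take $\Lambda=1/\epsilon$ and $r=2+(\sqrt N+R)\sqrt t\asymp2^{k/2}$. By (4), the function $\ell_z$ and the point $(v_z+a,q_z)$ form a contact $\gamma$, with $y_\gamma=y$ and $W_0(\gamma)\supset q_z+U/(2d+2)$. Hence

$$
\big(W_0(\gamma)-W_0(\gamma)\big)^\circ\subset(d+1)\,\pi A .
$$

Lemma 1.7, applied with $\theta/(d+1)$, gives a set that serves the whole class. It has at most $C\epsilon^{-M/2}2^{kN/4}$ points, with an additional factor $(k+1)^{-M}$ when $N=2M$. Summing over the facets and over all $k\ge0$ with $2^kt_0\le1/\epsilon$ gives $C\nu(\epsilon)$. $\square$

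The next lemma shows that such sections control a body from inside and from outside, and that a rough approximation is enough to locate them.

**Lemma 1.9.** *Let $R\ge1$, $0<\beta\le1/12$ and $\eta=12R^2\beta$. Let $K_0,K\subset\mathbb R^d$ be convex bodies with*

$$
R^{-1}\mathbb B\subset K\subset R\mathbb B,\qquad K_0\subset K\subset(1+\eta)K_0 .
$$

*There is a set $D$ with $\#D\le C\nu(\beta)$, depending only on $K_0,R,\beta$, such that $\Sigma=\pi^{-1}(D)$ has the following properties.*

*(i) $(1-3\beta)K\subset\operatorname{conv}\big(\Sigma\cap(1-\beta)K\big)$.*

*(ii) If $K'$ is compact and convex, and*

$$
\Sigma\cap(1-\beta)K\subset K'+(\beta/R)\mathbb B,\qquad\Sigma\cap K'\subset(1+\beta)K,
$$

*then $(1-4\beta)K\subset K'\subset(1+6\beta)K$.*

**Proof.** Let $L=(1+\eta)(1+2\eta)K_0$. Since $\eta\le R^2$,

$$
(1+2\eta)K\subset L\subset(1+60R^4\beta)K\subset6R^5\mathbb B .
$$

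Take $D$ from Lemma 1.8 for $L$, with $\theta=1/(100R^4)$ and $\epsilon=\beta/R$. For each $z\in(1+\eta)K$ we obtain a point $\hat z=z+\theta h\in\Sigma$ with $z\pm h\in L$.

Put $\mu=1+96R^4\beta$. If $\varphi$ is convex and $\varphi\le\mu$ on $L$, then

$$
(1+\theta)\varphi(z)-\theta\mu\le\varphi(\hat z)\le(1-\theta)\varphi(z)+\theta\mu .
$$

As $\theta(\mu-1+2\beta)\le\beta$, it follows that

$$
\begin{aligned}\varphi(z)\le1-2\beta&\ \Longrightarrow\ \varphi(\hat z)\le1-\beta,\\ \varphi(z)\ge1-2\beta&\ \Longrightarrow\ \varphi(\hat z)\ge\varphi(z)-\beta .\end{aligned} \tag{5}
$$

This applies in particular to the gauge $u$ of $K$.

(i) Let $\xi$ be a linear functional whose maximum on $K$ is $1$, attained at $z_1$. Put $z=(1-2\beta)z_1$. Applying (5) to $u$ and to $\xi$ gives $\hat z\in\Sigma\cap(1-\beta)K$ and $\xi(\hat z)\ge1-3\beta$. Comparison of support functions proves (i).

(ii) By (i), $(1-3\beta)K\subset K'+\beta K$. Cancellation gives $(1-4\beta)K\subset K'$. On $L$, the gauge $u'$ of $K'$ is therefore at most $(1+60R^4\beta)/(1-4\beta)\le\mu$.

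Suppose that some point of $K'$ has $u>1+6\beta$. A multiple $z$ of that point satisfies

$$
u(z)=1+3\beta\le1+\eta,\qquad u'(z)\le\frac{1+3\beta}{1+6\beta}\le1-2\beta .
$$

By (5), $\hat z\in\Sigma\cap K'$ and $u(\hat z)\ge1+2\beta$. This contradicts the hypothesis. $\square$

The last lemma provides the example behind all our lower bounds of order $\nu(\epsilon)$.

**Lemma 1.10.** *For every sufficiently small $\epsilon>0$ there is a $1$-Lipschitz convex function $f$ on $\mathbb R^N\times\mathbb R^M$, with $f(0)=0$, that has the following property. If $\#D\le c\nu(\epsilon)$, there are a point $\bar z\in\frac14\mathbb B$ and a $1$-Lipschitz affine function $\ell\le f$ such that*

$$
\ell(\bar z)=f(\bar z),\qquad f\ge\ell+\epsilon\quad\text{on }\mathbb R^N\times D .
$$

**Proof.** Fix an integer $l\ge1$, and put

$$
\frac1s=\Big\lceil\sum_{k=1}^l2^{(M-N/2)k}\Big\rceil,\qquad\mu_k=s\sum_{i=k}^l2^{(M-N/2)i}\le1,\qquad\mu_{l+1}=0 .
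$$

Let $\mathcal A=\{0,\dots,2^M-1\}^N$, and choose a bijection $\tau:\mathcal A\to\{0,\dots,2^N-1\}^M$ with $\tau(0)=0$. Let $P\subset[0,1]^{N+M}$ consist of the points $z=(x,y)$ given by

$$
x=\sum_{k=1}^l2^{-Mk}\mu_k\,\omega_k,\qquad y=s\Big(m+\frac12\sum_{k=1}^l2^{-Nk}\tau(\omega_k)\Big),
$$

where $\omega\in\mathcal A^l$ and $m\in\{0,\dots,1/s-1\}^M$. Different pairs $(\omega,m)$ give values of $y$ at distance at least $a=s2^{-Nl-1}$, and $\#P=(2^{Nl}/s)^M$.

With $\kappa=s/(2^N\sqrt M)$, we claim that

$$
\kappa|y-y'|\le|z-z'|^2\qquad(z,z'\in P). \tag{6}
$$

If $m\ne m'$, then $|y-y'|\ge s/2\ge\kappa$, and (6) follows. If $m=m'$ and $z\ne z'$, let $k$ be the first index with $\omega_k\ne\omega'_k$. Then

$$
|x-x'|\ge2^{-Mk}(\mu_k-\mu_{k+1})=s2^{-Nk/2},\qquad|y-y'|\le\sqrt M\,s\,2^{-N(k-1)},
$$

which again gives (6).

For $z'\in P$, let $\ell_{z'}$ be the affine function $z\mapsto|z|^2-|z-z'|^2$. Define

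$$
f_1(z)=\max_{z'\in P}\big\{\ell_{z'}(z)+\kappa|y-y'|\big\}.
$$

By (6), $f_1(z')=\ell_{z'}(z')=|z'|^2$ for $z'\in P$. In particular $f_1(0)=0$. If $\#D<\#P$, some $z'\in P$ has $\operatorname{dist}(y',D)\ge a/2$. Then $f_1\ge\ell_{z'}+\kappa a/2$ on $\mathbb R^N\times D$.

Put $\lambda=1/(4\sqrt{N+M})$ and $f(z)=\lambda^2f_1(z/\lambda)$. This function is $1$-Lipschitz, hence so are its affine minorants. It has the required property for all $D$ with $\#D<\#P$, with $\epsilon$ replaced by

$$
\Delta_l=\lambda^2\kappa a/2\asymp s^22^{-Nl}.
$$

Up to constant factors, the quantities involved are as follows.

| | $s$ | $\Delta_l$ | $\#P$ |
|---|---|---|---|
| $N<2M$ | $2^{-(M-N/2)l}$ | $2^{-2Ml}$ | $2^{M(M+N/2)l}$ |
| $N=2M$ | $1/l$ | $l^{-2}2^{-Nl}$ | $(l\,2^{Nl})^M$ |
| $N>2M$ | $1$ | $2^{-Nl}$ | $2^{NMl}$ |

In each case $\#P\asymp\nu(\Delta_l)$, $\Delta_{l+1}\asymp\Delta_l$ and $\Delta_l\to0$. It remains to take the largest $l$ with $\Delta_l\ge\epsilon$. $\square$

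**Proof of Theorem 1.1.** For (a) and (b) we use only that $F=\operatorname{epi}f$ and $F'=\operatorname{epi}g$ are closed convex subsets of $\mathbb R^{N+1}\times\mathbb R^M$, and that the sections $F_y=\{x:(x,y)\in F\}$ meet $\rho\mathbb B$ for $|y|\le1$. Put

$$
X=\mathbb B\times\{0\},\qquad K=(F+X)\cap(\rho+1)\mathbb B,\qquad K'=(F'+X)\cap(\rho+1)\mathbb B .
$$

Choose $x_0\in F_0\cap\rho\mathbb B$, and let $z_0=(x_0,0)$ and $R=2\rho+1$. By convexity, $\operatorname{dist}(x_0,F_y)\le2\rho|y|$ for $|y|\le1$. Hence

$$
z_0+R^{-1}\mathbb B\subset K\subset z_0+R\mathbb B .
$$

We apply Lemma 1.9 with $z_0$ as the origin. All dilations of $K$ and of the bodies $K_j$ below are centered at $z_0$.

*Construction of $D$.* Let $\beta_j=2^{-j}/12$, $\eta_j=2^{-j}R^2$ and $K_0=z_0+R^{-1}\mathbb B$. Suppose that $K_j\subset K\subset(1+\eta_j)K_j$, which holds for $j=0$. Let $D_j$ be the set given by Lemma 1.9 for $K_j$ and $\beta_j$, and define

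$$
K_{j+1}=\operatorname{conv}\big(K\cap\pi^{-1}(D_j)\big).
$$

Since $(1-3\beta_j)^{-1}\le1+4\beta_j\le1+\eta_{j+1}$, Lemma 1.9(i) allows the induction to continue.

Stop at the first $j$ with $6R\beta_j\le\epsilon$, and put $D=\{0\}\cup D_0\cup\dots\cup D_j$. Then $\beta:=\beta_j\ge\epsilon/(12R)$, and

$$
\#D\le1+C\sum_{i\le j}\nu(\beta_i)\le C\nu(\epsilon).
$$

The body $K_0$ is determined by the section $F_0$, and $K_{i+1}$ by the sections over $D_i$. This proves (b).

*The implication in (a).* Assume that $d_{\rho+2}(F_y,F'_y)<\beta/R$ for $y\in D_j$. This follows from the hypothesis in (a) if $c\le1/(13R^2)$. We verify the two conditions of Lemma 1.9(ii), with $\Sigma=\pi^{-1}(D_j)$.

Let $z=(x,y)\in\Sigma\cap(1-\beta)K$. Then $x$ is within distance $1$ of a point of $F_y\cap(\rho+2)\mathbb B$, so $z+e\in F'+X$ for some $|e|\le\beta/R$. Also $z+e\in K\subset(\rho+1)\mathbb B$. Thus $z+e\in K'$.

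Next let $z\in\Sigma\cap K'$. In the same way, $z+e\in F+X$ for some $|e|\le\beta/R$. The point

$$
\frac{z+\beta z_0}{1+\beta}=\frac{(z+e)+\beta(z_0-e/\beta)}{1+\beta}
$$

lies in $(\rho+1)\mathbb B$ by the first expression, and in $F+X$ by the second. Hence $z\in(1+\beta)K$.

By Lemma 1.9(ii), the Hausdorff distance between $K$ and $K'$ is at most $6R\beta\le\epsilon$. If $z\in F'\cap\rho\mathbb B$, then

$$
z+X\subset K'\subset F+\epsilon\mathbb B+X,
$$

and cancellation gives $z\in F+\epsilon\mathbb B$. The same argument applies with $F$ and $F'$ exchanged. Therefore $d_\rho(F,F')\le\epsilon$.

*Proof of (c).* Take $f$ from Lemma 1.10 with $2\epsilon$ in place of $\epsilon$. Condition (Q) holds because $|f(0,y)|\le1$ for $|y|\le1$. Given $D$, let $g=\max\{f,\ell+2\epsilon\}$. Then $g$ is convex and $1$-Lipschitz, and $g=f$ on $\mathbb R^N\times D$. The point $(\bar z,f(\bar z))$ lies in the unit ball, and its distance from $\operatorname{epi}g$ is at least $\sqrt2\,\epsilon$. $\square$

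The qualitative theorem of [3] is recovered as follows.

**Corollary 1.11** (Bagh). *Let $f_n,f$ be convex and lsc, with $f(\cdot,y)$ proper for all $y$ in some ball. If $f_n(\cdot,y)$ epi-converges to $f(\cdot,y)$ for every $y$ in a dense subset of $\mathbb R^M$, then $f_n$ epi-converges to $f$.*

**Proof.** Normalize as in Remark 1.2, and fix a large $\rho$ and $\epsilon\in(0,1]$. The implication in Theorem 1.1(a) used only the finite set $D_j$. By Lemma 1.8, that set may be taken inside the given dense set. Hence $d_\rho(f_n,f)\le\epsilon$ for large $n$. $\square$

**Remark 1.12.** Density in the projection of $\operatorname{dom}f$, which the wording of [3] suggests, is not enough. Take $f_n\equiv0$, and let $f$ be the indicator function of $\mathbb R^N\times\mathbb B$.

## 2. Set-valued analysis

For $S:\mathbb R^M\rightrightarrows\mathbb R^{N+1}$, write $\operatorname{gph}S=\{(x,y):x\in S(y)\}$. The next result is the sharp finite form of the passage from pointwise to graph convergence.

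**Theorem 2.1.** *Let $\rho\ge1$ and $0<\epsilon\le1$. Suppose that $S:\mathbb R^M\rightrightarrows\mathbb R^{N+1}$ has a closed convex graph and that $S(y)\cap\rho\mathbb B\ne\emptyset$ for $|y|\le1$. There is a set $D$ with $\#D\le C\nu(\epsilon)$ such that, for every $S'$ with a closed convex graph,*

$$
\max_{y\in D}\,d_{\rho+2}\big(S(y),S'(y)\big)\le c\epsilon\quad\Longrightarrow\quad d_\rho(\operatorname{gph}S,\operatorname{gph}S')\le\epsilon .
$$

*The constants depend only on $N,M,\rho$, and the order $\nu(\epsilon)$ is optimal in the worst case.*

**Proof.** Theorem 1.1(a) was proved for closed convex sets. For optimality, take $S(y)=\operatorname{epi}f(\cdot,y)$ with $f$ from Theorem 1.1(c). $\square$

Approximation from inside needs no interiority assumption.

**Theorem 2.2.** *Let $K\subset\mathbb B$ be a nonempty compact convex subset of $\mathbb R^{N+1}\times\mathbb R^M$, and let $0<\epsilon\le1$. There is a set $D\subset\mathbb R^M$ with $\#D\le C\nu(\epsilon)$ such that*

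$$
K\subset\operatorname{conv}\big(K\cap\pi^{-1}(D)\big)+\epsilon\mathbb B .
$$

*Here $C$ depends only on $N,M$, and the order $\nu(\epsilon)$ is optimal in the worst case.*

**Proof.** If $\pi K$ has empty interior, add to $K$ the unit ball of the $y$-directions orthogonal to $\operatorname{aff}\pi K$. Orthogonal projection onto $\mathbb R^{N+1}\times\operatorname{aff}\pi K$ maps the enlarged set onto $K$ and sections onto sections. We may therefore assume that $\pi K$ has interior points and $K\subset2\mathbb B$.

By John's theorem, an affine change of the variable $y$ gives $\mathbb B\subset\pi K\subset M\mathbb B$. The inverse change is $2$-Lipschitz. Now apply Theorem 2.1, with $\rho=M+2$ and accuracy $\epsilon/2$, to the mapping whose graph is $K$. The compact convex set $\operatorname{conv}(K\cap\pi^{-1}(D))$ has the same sections over $D$ as $K$, and the inclusion follows.

For optimality, take $K=\operatorname{epi}f\cap\mathbb B$, with $f$ from Lemma 1.10 for $2\epsilon$. If $\#D\le c\nu(\epsilon)$, the $\sqrt2$-Lipschitz affine function $(z,\alpha)\mapsto\alpha-\ell(z)$ vanishes at a point of $K$. It is at least $2\epsilon$ on all sections over $D$, so the inclusion fails. $\square$

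## 3. Level sets of convex functions

The level sets $\operatorname{Lev}^\alpha h=\{h\le\alpha\}$ are parallel sections of $\operatorname{epi}h$. We can therefore count the contours needed to describe a convex function.

**Theorem 3.1.** *Let $n\ge2$, $\rho\ge1$ and $0<\epsilon\le1$. Let $h:\mathbb R^n\to\overline{\mathbb R}$ be convex and lsc, with $\operatorname{epi}h\cap\rho\mathbb B\ne\emptyset$. There is a set $D\subset\mathbb R$ with*

$$
\#D\le C\begin{cases}\epsilon^{-3/4},&n=2,\\ \big(\epsilon\log(e/\epsilon)\big)^{-1},&n=3,\\ \epsilon^{-1},&n\ge4,\end{cases}
$$

*such that every convex lsc $h'$ with $\operatorname{Lev}^\alpha h'=\operatorname{Lev}^\alpha h$ for all $\alpha\in D$ satisfies $d_\rho(h,h')\le\epsilon$. Here $C$ depends only on $n,\rho$, and all three orders are optimal in the worst case.*

**Proof.** Apply Theorem 2.1 with $M=1$, $N=n-1$ and radius $2\rho+1$ to $S(y)=\operatorname{Lev}^{y+\rho+1}h$.

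For optimality, take $f$ from Lemma 1.10 for $5\epsilon$. Given $D$ with $\#D\le c\nu(\epsilon)$, put $g=\max\{f,\ell+5\epsilon\}$. Define $h$ by

$$
\operatorname{epi}h=\{(x,t,\alpha)\in\mathbb R^{n-1}\times\mathbb R\times\mathbb R:\ f(x,\alpha)-2\alpha-t\le0\},
$$

and define $h'$ from $g$ in the same way. These are finite convex functions, because $f(x,\alpha)-2\alpha$ and $g(x,\alpha)-2\alpha$ are decreasing bijections of $\mathbb R$ in $\alpha$. Their level sets agree for $\alpha\in D$.

Write $\bar z=(\bar x,\bar\alpha)$. The point $(\bar x,f(\bar z)-2\bar\alpha,\bar\alpha)$ belongs to $\operatorname{epi}h\cap\mathbb B$. The $4$-Lipschitz function $g(x,\alpha)-2\alpha-t$ equals $5\epsilon$ there. Hence $d_\rho(h,h')>\epsilon$. $\square$

## 4. Convex parametric minimization

Suppose that the decision $y$ must be taken from a finite list prepared before the linear costs are known, while $x$ remains free. Theorem 2.2 determines how long the list must be.

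**Theorem 4.1.** *Let $f:\mathbb R^N\times\mathbb R^M\to\overline{\mathbb R}$ be proper, convex and lsc, with $\operatorname{dom}f\subset\mathbb B$ and $|f|\le1$ on $\operatorname{dom}f$. For $0<\epsilon\le1$ there is a set $D\subset\mathbb R^M$ with $\#D\le C\nu(\epsilon)$ such that, for all $\xi\in\mathbb R^{N+M}$,*

$$
\min_{z\in\mathbb R^N\times D}\{f(z)-\langle\xi,z\rangle\}\ \le\ \min_{z\in\mathbb R^N\times\mathbb R^M}\{f(z)-\langle\xi,z\rangle\}+\epsilon(1+|\xi|).
$$

*Here $C$ depends only on $N,M$. The order $\nu(\epsilon)$ is optimal in the worst case, even if only $|\xi|\le1$ is considered.*

**Proof.** Apply Theorem 2.2, after scaling, to $K=\{(z,\alpha):f(z)\le\alpha\le1\}\subset2\mathbb B$. The linear function $\alpha-\langle\xi,z\rangle$ is $(1+|\xi|)$-Lipschitz. Its minimum over the convex hull of the selected sections is attained on one of them, which gives the inequality.

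For optimality, take the function of Lemma 1.10 for $3\epsilon$, set it equal to $+\infty$ outside $\mathbb B$, and let $\xi=\nabla\ell$. If $\#D\le c\nu(\epsilon)$, the two minima differ by at least $3\epsilon>\epsilon(1+|\xi|)$. $\square$
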